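\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,graphicx}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\search}{\mathsf{search}}
\newcommand{\reduce}{\mathsf{reduce}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Polynomial-time schemes for generalized complex group testing and a sharp limit on separating complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial-time generalized complex group testing}
\institute{}
\maketitle

\begin{abstract}
In generalized complex group testing (GCmplxGT), a population of $n$ items hides up to $s$ sets, called positive complexes, which together hold at most $d$ items. A pool tests positive when it contains a threshold number of items from one complex. For many overlapping complexes of size $r$ and threshold $u$, the known schemes list all minimal positive pools. They therefore take time at least $\binom{r}{u}$.

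We remove this exponential dependence with adaptive randomized schemes. For complexes of a common size and threshold, with arbitrary overlaps, $d\lceil\log_2 n\rceil+\poly(s,d)$ tests and $\poly(s,d,\ln n)$ time suffice to find every defective item, and to list $O(s\ln s)$ sets that approximate every complex to within $O((r/u)^2\ln s)$ items. When $u=\lceil\theta r\rceil$ for fixed $\theta\in(0,1)$, this accuracy is optimal up to a constant, and exact identification has a sharp limit at $\Delta^*=\ln s/\ln\frac{1}{1-\theta}$. It takes polynomial time if every complex has $(1+\varepsilon)\Delta^*$ items outside each other complex. At separation $(1-\varepsilon)\Delta^*$ it can require $\exp(s^{\varepsilon-o(1)})$ tests. For arbitrary sizes and thresholds, we identify all complexes with a number of tests that is linear in a condition number of the instance, and we show that this dependence is necessary.
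\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing looks for at most $d$ defective items among $n$ by testing pools, that is, subsets of the items. Each test returns one bit. Choosing the pools is called encoding, and recovering the hidden items from the outcomes is called decoding. One wants few tests and a decoding time polynomial in $d$ and $\ln n$.

A non-adaptive scheme fixes all pools beforehand, whereas an adaptive scheme may use earlier outcomes. Our schemes are adaptive. We show that non-adaptive schemes need exponentially many tests on a class of instances that ours identify in polynomial time.

In Dorfman's model~\cite{dorfman}, one defective item makes a pool positive. In threshold group testing~\cite{damaschke,cheraghchi}, $u$ of them are needed. In classical complex group testing~\cite{torney}, a pool is positive if it contains one of several hidden sets. Generalized complex group testing (GCmplxGT), due to Bui, Kuribayashi, Cheraghchi, and Echizen~\cite{framework,bui}, includes all three. There are hidden complexes $D_1,\ldots,D_s$ with thresholds $u_1,\ldots,u_s$, and a pool $X$ is positive if $|X\cap D_a|\ge u_a$ for some $a$.

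The scheme in~\cite{bui} uses at least $\binom{d}{u}$ tests, where $u$ bounds the thresholds. Its decoding bound is cubic in $q=\sum_a\binom{|D_a|}{u_a}$. One can also treat the minimal positive pools as the edges of a hidden hypergraph and apply~\cite{angluin,abasi14,abasi18}, but a single complex of size $r$ and threshold $u$ can already contribute $\binom{r}{u}$ edges.

Polynomial time is known in restricted cases. Disjoint complexes form a read-once threshold formula, which can be learned from tests alone~\cite{bhhk}. Heged\"us and Indyk~\cite{hegedus} learn unions of two or three zero-one threshold functions, with the help of equivalence queries. Gopalan et al.~\cite{gopalan} predict the outcomes of most random pools in time exponential in $s$, without identifying the complexes.

\subsection{Contributions}
\label{sub:contri}

To our knowledge, we give the first polynomial-time schemes that recover an unbounded number of overlapping complexes with unbounded thresholds $u_a<|D_a|$. Call $(|D_a|,u_a)$ the \emph{shape} of $D_a$.

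\begin{enumerate}
\item For \emph{every} instance with a common shape $(r,u)$, we find all defective items (Theorem~\ref{thr:items}). We also produce a short list that approximates every complex to within $6(r/u)^2\ln(4s)$ items (Theorem~\ref{thr:approx}). Nothing is assumed about the overlaps.
\item We determine, including the leading constant, how far apart the complexes must be for exact identification with polynomially many tests (Corollary~\ref{cor:sharp}). Above this limit our scheme runs in polynomial time.
\item For arbitrary shapes, $d\lceil\log_2 n\rceil+\kappa\cdot\poly(d,\ln s)$ tests identify all complexes and thresholds, where $\kappa$ bounds a condition number (Theorem~\ref{thr:exact}). A factor $\kappa/\poly(d)$ is unavoidable (Theorem~\ref{thr:lower}).
\end{enumerate}

The difficulty is that a complex surrounded by similar ones is almost never the only reason for a random pool to be positive. We run a random walk on positive pools that alternately thins and thickens the pool, and we view it as an electrical network. The resistance to the minimal pools of one complex can be bounded using that complex alone. The other complexes only add edges, which cannot increase the resistance. Their overlaps therefore never have to be analyzed.

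The walk is a form of simulated tempering~\cite{marinari}, which is known to work for mixtures of equally shaped components~\cite{ge}. Our load parameter is analogous to the persistence condition of~\cite{woodard}. Alman et al.~\cite{alman} use random walks on positive inputs, together with random examples, to learn DNF formulas with equal-size terms in quasi-polynomial time. Unlike these works, we bound a hitting time and need no mixing estimate.

\subsection{Comparison}
\label{sub:cmp}

Table~\ref{tbl:cmp} compares the results for a common shape. At $u=r/2$, the first two rows are exponential in $r$ and ours are polynomial. In exchange, our schemes are randomized and sequential, whereas the design in~\cite{bui} is one fixed matrix. We do not claim that our polynomial factors are optimal.

\begin{table}[t]
\caption{Results for $s$ complexes of shape $(r,u)$. The number of minimal positive pools is $m\ge\binom{r}{u}$, and $\tilde O$ hides factors polylogarithmic in $s$ and $d$.}
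\label{tbl:cmp}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|l|}
\hline
Scheme & Condition & Output & Tests & Time\\
\hline
Bui et al.~\cite{bui} & none & minimal positive pools & $\binom{d}{u}\poly(d,\ln n)$ & $\ge\binom{d}{u}$\\
Angluin, Chen~\cite{angluin} & none & minimal positive pools & $2^{4u}m\,\poly(u,\ln n)$ & $\ge m$\\
Bshouty et al.~\cite{bhhk} & disjoint complexes & complexes & $\poly(n)$ & $\poly(n)$\\
\hline
\textbf{Theorem~\ref{thr:items}} & none & defective items & $d\lceil\log_2n\rceil+\tilde O(sru+d)$ & $\poly(s,d,\ln n)$\\
\textbf{Theorem~\ref{thr:approx}} & none & approximate complexes & $d\lceil\log_2n\rceil+\tilde O(srd)$ & $\poly(s,d,\ln n)$\\
\textbf{Corollary~\ref{cor:sep}} & separation~\eqref{eqn:sep} & complexes & $d\lceil\log_2n\rceil+\tilde O(srd)$ & $\poly(s,d,\ln n)$\\
\hline
\end{tabular}}
\end{table}

\subsection{Applications}
\label{sub:apps}

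\subsubsection{Complex disease genetics}
In the interpretation proposed in~\cite{bui}, a complex is a set of genes, enough of which together cause a disease. Our results allow such sets to be large and to share almost all of their genes. For example, suppose that they have equal size and that half of any one set causes the disease. Then differences of about $\log_2 s$ genes are enough to identify all $s$ sets in polynomial time.

\subsubsection{Learning a hidden hypergraph}
An instance of shape $(r,u)$ is a $u$-uniform hypergraph formed by $s$ cliques of order $r$, and a test is an edge-detecting query. We recover separated cliques at a cost polynomial in the length of this description, although the number of edges may be exponential.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. A $p$-random pool contains each item independently with probability $p$. We let $\psi(r,u;p)$ be the probability that such a pool contains at least $u$ of $r$ given items. The failure probability is $\delta\le 1/3$.

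A scheme has \emph{cost} $T$ if, on each admissible instance, it succeeds with probability at least $1-\delta$, makes at most
\[
d\lceil\log_2 n\rceil+O\bigl(T\ln(sd/\delta)\bigr)
\]
tests, and runs in time $T\cdot\poly(s,d,1/\delta,\ln n)$. Pools are specified by the short descriptions of Section~\ref{sec:items}, and coins of rational bias are available.

We state the results for correct outcomes. If up to $z$ outcomes may be wrong, repeat each test until one answer has occurred $z+1$ times. This turns $t$ tests into at most $(z+1)t+z$.

\subsection{Random walks}

A finite Markov chain $P$ is reversible with weights $c(v)>0$ if $c(v)P(v,v')=c(v')P(v',v)$ for all states $v,v'$. This common value is the \emph{conductance} $c(e)$ of the edge $e=\{v,v'\}$.

\begin{lemma}[{\cite[Chapter 2]{lyons}}]
\label{lem:network}
Start an irreducible reversible chain at a state $o$, and let $\cT$ be a set of states not containing $o$. Take any distribution on simple paths from $o$ to $\cT$ along edges of positive conductance, and put
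\[
\mathcal{E}=\sum_e \frac{\Pr[\text{the path uses }e]^2}{c(e)}.
\]
Then the expected number of visits to a state $v$ before the chain reaches $\cT$ is at most $c(v)\mathcal{E}$.
\end{lemma}

Indeed, the expected number of visits divided by $c(v)$ is the voltage at $v$ when a unit current flows from $o$ to the grounded set $\cT$. The voltage is largest at $o$, where it equals the effective resistance. By Thomson's principle, this is at most the energy of the unit flow defined by the random path, which is at most $\mathcal{E}$.

\subsection{Random subsets}

We use one consequence of negative association.

\begin{lemma}[\cite{joag}]
\label{lem:na}
Let $X$ be a uniformly random subset of a given size of a finite set, and let $K_1,\ldots,K_s$ be fixed disjoint subsets. Then $\Pr[X\text{ meets every }K_a]\le\prod_a\Pr[X\text{ meets }K_a]$.
\end{lemma}

\section{Problem definitions}
\label{sec:def}

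\begin{definition}[GCmplxGT~\cite{bui}]
An instance is a nonempty family $D$ of at most $s$ complexes $D_a\subseteq[n]$, none containing another, with sizes $r_a$ and thresholds $1\le u_a\le r_a$. The set $D'=\bigcup_aD_a$ of defective items has at most $d$ elements. A pool $X$ is positive if $|X\cap D_a|\ge u_a$ for some $a$, and negative otherwise. The instance is \emph{$\Delta$-separated} if $|D_a\setminus D_b|\ge\Delta$ whenever $a\ne b$.
\end{definition}

A scheme is given $n$, $s$, $d$, and a set $\Pi$ containing all shapes $(r_a,u_a)$. The largest size and threshold in $\Pi$ are denoted by $r\le d$ and $u$. If only these two bounds are known, then $|\Pi|\le ru$. For a common shape we take $\Pi=\{(r,u)\}$. We do not require $s\le d$.

Two things can hide a complex. Other complexes may cover most of its subsets, or they may be triggered far more often. We measure these separately.

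\begin{definition}[Privacy]
A \emph{core} of $D_a$ is a subset $Z\subset D_a$ of size $u_a-1$. It is \emph{private} if $|Z\cap D_b|\le u_b-2$ for all $b\ne a$. The \emph{privacy} $\gamma_a$ is the fraction of cores of $D_a$ that are private.
\end{definition}

With a common threshold, a core is private exactly when no other complex contains it. It is then an own subset in the sense of~\cite{eff}.

\begin{definition}[Load and condition number]
Let $F(p)$ be the probability that a $p$-random pool is positive. The \emph{load} of $D_a$ and the \emph{condition number} of $D$ are
\[
M_a=\max_{1/(4d)\le p\le1}\frac{F(p)}{\psi(r_a,u_a;p)}\ge1,
\qquad
\kappa(D)=\max_a\frac{M_a}{\gamma_a}\in[1,\infty].
\]
\end{definition}

The load can be bounded from the shapes alone.

\begin{lemma}
\label{lem:load}
For a common shape, $M_a\le s$. For a common threshold $u$, $M_a\le q/q_{\min}$, where $q=\sum_b\binom{r_b}{u}$ and $q_{\min}=\min_b\binom{r_b}{u}$. If any two sizes and any two thresholds differ by at most $g$, then $M_a\le s(4d^3)^g$.
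\end{lemma}

The proofs of this lemma and of the results below are in the appendices.

\section{Review of Bui et al.'s scheme}
\label{sec:review}

The scheme of~\cite{bui} starts from a disjunct matrix in which every set of at most $u$ defective items is the defective part of some row. Further tests recognize and decode the rows whose defective part is a minimal positive pool. A second phase merges these pools into complexes. The first requirement alone forces $\binom{d}{u}$ rows.

The second phase needs a hypothesis that is not stated in~\cite{bui}. With all thresholds equal to $2$, the families
\[
\{135,\,146,\,236,\,245\}\qquad\text{and}\qquad\{136,\,145,\,235,\,246\}
\]
cover the same twelve pairs, where $135$ means $\{1,3,5\}$. They give the same outcome on every pool, so no scheme identifies all instances. Both families have privacy zero.

We keep the division into two phases. Our first phase samples a few minimal positive pools instead of listing them all, and our second phase grows a complex from a single sample.

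\section{Proposed scheme for locating defective items}
\label{sec:items}

\subsection{Encoding procedure}
\label{sub:items:enc}

We first hash the items into bins, as is usual in attribute-efficient learning~\cite{damaschke00}. Let $N$ be the least power of two with $N\ge d^2/\delta$. View the items as binary vectors of length $\lceil\log_2n\rceil$, and apply a random linear map to $V=\mathbb{F}_2^{\log_2N}$. Two items collide with probability $1/N$. Hence, with probability at least $1-\delta/2$, the defective items lie in distinct bins. We assume this from now on. Tests on unions of bins then give a copy of the instance on $V$, with the same loads and privacies. We call the bins items until the final decoding step.

Fix a shape $(r,u)$ with $r\le d$. Set
\begin{equation}
\label{eqn:levels}
\rho=\frac{u}{u+1},\qquad p_j=\frac{u}{r}\,\rho^j,\qquad
w_j=\left[\binom{r}{u}p_j^u(1-p_j)^{r-u}\right]^{-1}\quad(j\ge1).
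\end{equation}
Let $w_0=w_1$, and let $L$ be the least $j\ge1$ with $p_j\le1/(2d)$. Algorithm~\ref{alg:walk} walks on a root $o$, states $(j,X)$ with $j\in[L]$, and recording states $(*,X)$. Here $X\subseteq V$ is always a positive pool.

\begin{algorithm}[t]
\caption{Random walk on positive pools}
\label{alg:walk}
\textbf{Input:} A shape $(r,u)$, the bound $d$, and a number $\kappa\ge1$.\\
\textbf{Output:} A list of recorded pools.

Start at $o$. Stop after $\lceil C\kappa u^2\ln^2(2d)\rceil$ steps or $\lceil100\kappa\rceil$ records, whichever comes first, where $C$ is a large absolute constant. One step is as follows.
\begin{enumerate}
\item At $o$, test a $p_1$-random pool $X$. Move to $(1,X)$ if it is positive, and stay otherwise.
\item At $(j,X)$, choose \emph{thicken} with probability $w_{j-1}/(w_{j-1}+w_j)$, and \emph{thin} otherwise.
\begin{itemize}
\item \emph{Thicken, $j=1$.} Move to $o$.
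\item \emph{Thicken, $j>1$.} Add each absent item independently with probability $(p_{j-1}-p_j)/(1-p_j)$, obtaining $X'$. Move to $(j-1,X')$.
\item \emph{Thin, $j<L$.} Keep each item of $X$ independently with probability $\rho$, obtaining $X'$. Test $X'$. Move to $(j+1,X')$ if it is positive, and stay otherwise.
\item \emph{Thin, $j=L$.} With probability $1/L$, move to $(*,X)$ and record $X$. Otherwise stay.
\end{itemize}
\item At $(*,X)$, move to $(L,X)$.
\end{enumerate}
\end{algorithm}

All of our schemes rest on the next theorem. It holds for every instance, whatever the shapes and overlaps of the other complexes.

\begin{theorem}
\label{thr:walk}
Algorithm~\ref{alg:walk} makes $O(\kappa u^2\ln^2(2d))$ tests and records at most $\lceil100\kappa\rceil$ pools. Let $D_a$ have shape $(r,u)$, and let $\cY$ consist of a fraction $\gamma>0$ of the $u$-subsets of $D_a$. If $M_a/\gamma\le\kappa$, then with probability at least $1/2$ some recorded pool $X$ satisfies $X\cap D'\in\cY$.
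\end{theorem}

\subsection{Decoding procedure}
\label{sub:items:dec}

The decoder maintains a set $W\subseteq D'$, initially empty, and uses two routines.

The routine $\search(P,Q)$ is the standard binary search for a relevant variable~\cite{blum}. It takes a negative pool $P$ and a positive pool $Q\supset P$ with $(Q\setminus P)\cap W=\emptyset$. It orders $Q\setminus P$ and finds, in $\log_2N$ tests, the first item whose prefix makes $P$ positive. That item changes an outcome, so it is defective, and it is added to $W$. There are at most $d$ calls in a whole scheme. Together with the test that prompts each call, they use $O(d\ln(d/\delta))$ tests, which we count separately.

The routine $\reduce(X)$ takes a positive pool. While $X\cap W$ tests negative, it calls $\search(X\cap W,X)$. It then returns the positive pool $X\cap W$. Apart from the searches, this takes one test. If $X\cap D'$ is a minimal positive pool, then $\reduce(X)=X\cap D'$.

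The final step of every scheme converts the bins in $W$ into original items. Each such bin was found together with a negative pool that it turns positive. Test this pool with the part of the bin whose indices lie in an interval, and halve the interval repeatedly. This finds the defective item of the bin in $\lceil\log_2n\rceil$ tests.

\subsection{Decoding complexity}

Suppose that the threshold $u$ is common and that all loads are at most a given $M$. For each $(r',u)\in\Pi$, run Algorithm~\ref{alg:walk} independently $\lceil\log_2(2d/\delta)\rceil$ times with $\kappa=Mr'/u$. Apply $\reduce$ to all recorded pools and return $W$.

\begin{theorem}
\label{thr:items}
This scheme finds $D'$ at cost $|\Pi|Mru\ln^2(2d)+d$. In particular, the defective items of every instance of common shape $(r,u)$ can be found at cost $sru\ln^2(2d)+d$.
\end{theorem}

\section{Proposed schemes for identifying positive complexes}
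\label{sec:complexes}

\subsection{Encoding procedure}

We use the bins of Section~\ref{sub:items:enc}. The \emph{exact scheme} is given a bound $\kappa\ge\kappa(D)$. It runs Algorithm~\ref{alg:walk} independently $\lceil\log_2(2s/\delta)\rceil$ times for each shape in $\Pi$. The \emph{approximate scheme} is for a common shape with $u\ge2$. It runs Algorithm~\ref{alg:walk} independently $\lceil4\ln(2s/\delta)\rceil$ times with $\kappa=2s$.

\subsection{Decoding procedure}

For a negative pool $Z\subseteq W$, define
\[
\Gamma(Z)=\{i\in V\setminus Z: Z\cup\{i\}\text{ is positive}\}.
\]
To compute it, call $\search(Z,Z\cup(V\setminus W))$ for as long as $Z\cup(V\setminus W)$ tests positive. After that $\Gamma(Z)\subseteq W$, so it remains to test $Z\cup\{i\}$ for each $i\in W\setminus Z$. Apart from the searches, this takes at most $d+1$ tests.

The decoders are Algorithms~\ref{alg:exact} and~\ref{alg:approx}. The first extends a core by all items that complete it. The second holds half of a minimal pool fixed and keeps replacing the other half by new items. The fixed half confines it to complexes near the original one.

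\begin{algorithm}[t]
\caption{Exact decoding}
\label{alg:exact}
\begin{enumerate}
\item For each recorded pool $X$, compute $Y=\reduce(X)$. Discard $Y$ if $|Y|>u$.
\item For each remaining $Y$ and each $i\in Y$, test $Z=Y\setminus\{i\}$. If $Z$ is negative, make $Z\cup\Gamma(Z)$ a candidate with threshold $|Y|$.
\item Return the candidates that are minimal under inclusion, with their thresholds.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[t]
\caption{Approximate decoding, with $h=\lceil u/2\rceil$ and $m=\lfloor u/2\rfloor$}
\label{alg:approx}
For each recorded pool $X$, compute $Y=\reduce(X)$. If $|Y|=u$, do the following.
\begin{enumerate}
\item Choose a uniformly random $h$-subset $B\subset Y$, and write $Y\setminus B=\{i_1,\ldots,i_m\}$.
\item For $k=m+1,\ldots,r-h$, put $Z=B\cup\{i_{k-m+1},\ldots,i_{k-1}\}$, and choose any $i_k\in\Gamma(Z)\setminus\{i_1,\ldots,i_{k-1}\}$.
\item Add $U=B\cup\{i_1,\ldots,i_{r-h}\}$ to the output list.
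\end{enumerate}
\end{algorithm}

\subsection{Decoding complexity}

Put $\tau=u^2\ln^2(2d)+rd$.

\begin{theorem}
\label{thr:exact}
For every instance with $\kappa(D)\le\kappa$, the exact scheme identifies all complexes and their thresholds at cost $|\Pi|\kappa\tau$.
\end{theorem}

\begin{theorem}
\label{thr:approx}
For every instance of common shape $(r,u)$ with $u\ge2$, the approximate scheme has cost $s\tau$. It lists $O(s\ln(s/\delta))$ sets of size $r$ such that, for every complex $D_a$, some listed set $U$ satisfies
\[
|U\setminus D_a|=|D_a\setminus U|\le6(r/u)^2\ln(4s).
\]
\end{theorem}

Theorem~\ref{thr:approx} is a list-decoding guarantee: it makes no claim about the other members of the list.

\subsection{Instantiations of decoding complexity}

A small separation already gives constant privacy.

\begin{corollary}
\label{cor:sep}
Every $\Delta$-separated instance of common shape $(r,u)$ with $u\ge2$ can be identified exactly at cost $s\tau$, provided that
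\begin{equation}
\label{eqn:sep}
\Delta\ge\frac{\ln(2s)}{\ln\frac{r}{r-u+1}}.
\end{equation}
\end{corollary}

For unequal shapes, Theorem~\ref{thr:exact} and Lemma~\ref{lem:load} give the next result. The number $q$ from~\cite{bui} now enters only through the ratio $q/q_{\min}$.

\begin{corollary}
\label{cor:shapes}
Suppose that all privacies are at least a given $\gamma>0$. With a common threshold and a given bound $Q\ge q/q_{\min}$, the instance can be identified at cost $rQ\tau/\gamma$. If instead the sizes and the thresholds each vary by at most $g$, it can be identified at cost $|\Pi|s(4d^3)^g\tau/\gamma$.
\end{corollary}

\section{Lower bounds}
\label{sec:lower}

The three parts of the next theorem concern load, privacy, and adaptivity.

\begin{theorem}
\label{thr:lower}
Let $u\le r$ and $n\ge2r$. Consider randomized schemes that make at most $t$ tests and succeed with probability at least $2/3$ on each instance of the stated class.
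\begin{enumerate}
\item[(i)] Let $u\ge3$. There is a class of instances with two complexes, common threshold $u$, $d=r+2$, all privacies $1$, and $\kappa(D)\le\binom{r}{u}+1$, on which even finding $D'$ requires $t\ge\binom{r}{u}/r^2$.
\item[(ii)] Let $s\ge2$ and $\Delta\ge1$ be integers with $s\Delta\le r$, and put $\lambda=s\binom{r-u+1}{\Delta}/\binom{r+\Delta}{\Delta}$. Identifying the $\Delta$-separated instances of shape $(r,u)$ with $d=2r$ requires $t\ge e^{\lambda}/3$. Listing $k$ sets of size $r$ that approximate every complex to within $\Delta/2$ items requires
\[
te^{-\lambda}+k(6/s)^{\Delta/2}\ge2/3.
\]
For $\Delta=1$ and $s\le u$, there is a subclass with all privacies equal to $\gamma=\binom{u-1}{s-1}/\binom{r}{s-1}$ on which identification requires $t\ge1/(3\gamma)$.
\item[(iii)] On the class of $\Delta$-separated instances in (ii), non-adaptive identification requires $t\ge2^s/6$.
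\end{enumerate}
\end{theorem}

Thus the linear dependence on $\kappa$ in Theorem~\ref{thr:exact} is optimal up to $\poly(d)$, whether $\kappa$ is large because of load or because of privacy. Part~(i) also shows that the factor $\binom{d}{u}$ in~\cite{bui} is necessary, up to $\poly(d)$, on unrestricted instances. Combining the upper and lower bounds gives the sharp limit.

\begin{corollary}
\label{cor:sharp}
Fix $\theta,\varepsilon\in(0,1)$ and let $s\to\infty$. Put $\Delta^*=\ln s/\ln\frac1{1-\theta}$, and consider instances of shape $(r,\lceil\theta r\rceil)$ with $3s\Delta^*\le r\le\poly(s)$ and $d=sr$.
\begin{enumerate}
\item[(a)] At separation $\lceil(1+\varepsilon)\Delta^*\rceil$, exact identification has cost $\poly(s)$, whereas non-adaptive schemes need $2^s/6$ tests.
\item[(b)] At separation $\lfloor(1-\varepsilon)\Delta^*\rfloor$, every scheme needs at least $\exp((1-o(1))s^{\varepsilon})$ tests.
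\item[(c)] Without separation, a list of polynomial size with accuracy $O(\ln s)$ can be found at cost $\poly(s)$. Accuracy $\Delta^*/5$ is impossible with $\poly(s)$ tests and $\poly(s)$ listed sets.
\end{enumerate}
\end{corollary}

\appendix

\section{Omitted proof in Section~\ref{sec:def}}

We prove Lemma~\ref{lem:load}. The union bound gives $F(p)\le\sum_b\psi(r_b,u_b;p)$, which proves the first claim.

Next let $u\le k\le k'$. Suppose that a pool contains $u$ items of a $k'$-set. A random $k$-subset of that set contains these $u$ items with probability $\binom{k}{u}/\binom{k'}{u}$. Hence
\begin{equation}
\label{eqn:sizes}
\psi(k,u;p)\le\psi(k',u;p)\le\psi(k,u;p)\binom{k'}{u}\Big/\binom{k}{u}.
\end{equation}
With a common threshold, it follows that $\psi(r_b,u;p)/\psi(r_a,u;p)\le\binom{r_b}{u}/q_{\min}$. Summing over $b$ proves the second claim.

By~\eqref{eqn:sizes}, raising the size by one, to a value at most $d$, multiplies $\psi$ by at most $d$. The probability of exactly $u-1$ successes is at most $u(1-p)/p$ times that of exactly $u$. So lowering the threshold by one multiplies $\psi$ by at most $1+u(1-p)/p\le u/p\le4d^2$. At most $g$ changes of each kind lead from $(r_a,u_a)$ to $(\max_br_b,\min_bu_b)$, whose value of $\psi$ dominates that of every complex. This proves the third claim. \qed

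\section{Omitted proofs in Section~\ref{sec:items}}

\subsection{Analysis of the encoding procedure}

We prove Theorem~\ref{thr:walk}. Each step makes at most one test, so the first assertion follows from the stopping rule. For the second, consider the walk without that rule. Write $M=M_a$ and $\theta=p_0=u/r$, and let $\mu_j$ be the law of a $p_j$-random pool.

\subsubsection{The levels}
We have $\theta\ge1/d$, $\rho\ge1/2$, and $p_{L-1}>1/(2d)\ge p_L$. Therefore $p_j\ge1/(4d)$ for all $j\in[L]$. Also $\rho^L\le1/2$ and $\rho^{L-1}>1/(2d)$. Since $e^{-1/u}\le\rho\le e^{-1/(u+1)}$, these give
\begin{equation}
\label{eqn:L}
u/2\le L\le(u+1)\ln(2d)+1.
\end{equation}

The function $p^u(1-p)^{r-u}$ increases on $[0,\theta]$, so $w_0\le w_1\le\cdots\le w_L$. To bound $w_1$, put $\phi(k)=k^ke^{-k}/k!$, with $0^0=1$. This sequence decreases, and $\phi(u)\ge1/(e\sqrt u)$. Hence
\begin{equation}
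\label{eqn:root}
\frac1{w_1}\ge\rho^u\binom ru\theta^u(1-\theta)^{r-u}
=\rho^u\,\frac{\phi(u)\phi(r-u)}{\phi(r)}\ge\frac1{e^2\sqrt u}.
\end{equation}

In $r$ trials with success probability $p_j$, and for $u\le k<r$, the probabilities of $k+1$ and of $k$ successes have ratio
\[
\frac{(r-k)p_j}{(k+1)(1-p_j)}\le\frac{1-\theta}{\theta}\cdot\frac{p_j}{1-p_j}\le\rho^j.
\]
Thus $w_j\psi(r,u;p_j)\le1/(1-\rho^j)\le1+u/j$, where we used $\rho^{-j}\ge1+j/u$. The definition of the load now gives
\begin{equation}
\label{eqn:mass}
w_jF(p_j)\le M(1+u/j)\quad(j\in[L]),\qquad\text{and so}\qquad w_LF(p_L)\le3M.
\end{equation}

\subsubsection{The network}
Give the states the weights
\[
c(o)=w_1,\qquad c(j,X)=(w_{j-1}+w_j)\mu_j(X),\qquad c(*,X)=w_L\mu_L(X)/L.
\]
The walk is reversible with these weights. Computed from either end, the edge between $o$ and $(1,X)$ has conductance $w_1\mu_1(X)$, and the edge between $(L,X)$ and $(*,X)$ has conductance $w_L\mu_L(X)/L$. For positive pools $X'\subseteq X$, the edge between $(j,X)$ and $(j+1,X')$ has conductance
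\begin{equation}
\label{eqn:edge}
w_j\,p_{j+1}^{|X'|}\,(p_j-p_{j+1})^{|X\setminus X'|}\,(1-p_j)^{N-|X|},
\end{equation}
again from either end. All other transitions are loops. Thickening preserves positivity, so every state can reach $o$ and the chain is irreducible.

By~\eqref{eqn:mass}, the recording states have total weight at most $3M/L$. By~\eqref{eqn:L}--\eqref{eqn:mass} and $u\le d$, the total weight of all states is at most
\begin{equation}
\label{eqn:total}
e^2\sqrt u+2M\sum_{j=1}^L(1+u/j)+3M/L=O(Mu\ln(2d)).
\end{equation}

\subsubsection{A random path}
Let $\cT=\{(*,X):X\cap D'\in\cY\}$. Take a $p_1$-random subset $O_1$ of $V\setminus D_a$, and obtain $O_{j+1}$ from $O_j$ by keeping each item independently with probability $\rho$. Let $\bar\mu_j$ be the law of $O_j$, and let $\bar\nu_j$ be the law of $(O_j,O_{j+1})$.

Now condition on the event $O_L\cap D'=\emptyset$. It has probability at least $1-dp_L\ge1/2$, so conditioning at most doubles any probability. Independently, choose $Y\in\cY$ uniformly. Every pool $Y\cup O_j$ is positive, so
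\[
o,\ (1,Y\cup O_1),\ \ldots,\ (L,Y\cup O_L),\ (*,Y\cup O_L)
\]
is a simple path from $o$ to $\cT$. Each of its edges determines $Y$ and the sets $O_j$ at its ends. Put $b=\binom ru$, so that each value of $Y$ has probability $1/(\gamma b)$. From~\eqref{eqn:levels} and~\eqref{eqn:edge}, and since $\rho^{-u}\le e$, we obtain the following bounds.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
\text{Edge}&\text{Probability at most}&\text{Conductance}&\text{Ratio at most}\\ \hline
\text{first}&2\bar\mu_1(O_1)/(\gamma b)&\bar\mu_1(O_1)/b&2/\gamma\\
\text{level }j\text{ to }j+1&\ 2\bar\nu_j(O_j,O_{j+1})/(\gamma b)\ &\ \rho^u\bar\nu_j(O_j,O_{j+1})/b\ &2e/\gamma\\
\text{last}&2\bar\mu_L(O_L)/(\gamma b)&\bar\mu_L(O_L)/(bL)&2L/\gamma
\end{array}
\]
The probabilities of the possible edges in each position of the path sum to one. Each position therefore contributes at most its ratio to $\mathcal{E}$, and
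\[
\mathcal{E}\le\frac{2+2e(L-1)+2L}{\gamma}\le\frac{8L}{\gamma}.
\]

Apply Lemma~\ref{lem:network}. By~\eqref{eqn:L} and~\eqref{eqn:total}, the expected number of steps to reach $\cT$ is $O((M/\gamma)u^2\ln^2(2d))$. The expected number of earlier records is at most $(3M/L)(8L/\gamma)\le24\kappa$. For large $C$, Markov's inequality shows that each of the two limits stops the walk before it reaches $\cT$ with probability at most $1/4$. \qed

\subsection{Correctness and complexity of the decoding procedure}

We prove Theorem~\ref{thr:items}. Fix $i\in D_a$, and let $\cY$ consist of the $u$-subsets of $D_a$ that contain $i$. They form a fraction $u/r_a$, so Theorem~\ref{thr:walk} applies to the runs with shape $(r_a,u)$. With a common threshold, all these subsets are minimal positive pools. A successful run therefore puts $i$ into $W$. All runs miss $i$ with probability at most $\delta/(2d)$. A union bound over the defective items and the hashing step gives failure probability at most $\delta$.

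Apart from searches, one run and its calls to $\reduce$ use $O(Mru\ln^2(2d))$ tests. The searches and the final conversion add $O(d\ln(d/\delta))+d\lceil\log_2n\rceil$ tests. Each step handles a subset of $N=O(d^2/\delta)$ bins and rational numbers of $\poly(d)$ bits, which gives the time bound. For a common shape, take $M=s$ by Lemma~\ref{lem:load}. \qed

\section{Omitted proofs in Section~\ref{sec:complexes}}

\subsection{Correctness of exact decoding}

\emph{Every candidate contains a complex.} A candidate comes from a negative pool $Z$ that one more item makes positive. Hence $|Z\cap D_b|=u_b-1$ for some $b$. Every item of $D_b\setminus Z$ then lies in $\Gamma(Z)$, so $D_b\subseteq Z\cup\Gamma(Z)$. If the candidate equals a complex $D_a$, then $b=a$, since no complex contains another. In that case $Z\subseteq D_a$, so $|Z|+1=u_a$ and the attached threshold is correct.

\emph{Every complex is likely to be a candidate.} Let $\cY$ consist of the $u_a$-subsets of $D_a$ that contain a private core. Adding a random further item of $D_a$ to a random core gives a uniformly random $u_a$-subset. So $\cY$ forms a fraction at least $\gamma_a$.

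Let $Y\in\cY$ contain the private core $Z$. Then $|Y\cap D_b|\le u_b-1$ for $b\ne a$, so $Y$ is a minimal positive pool. For the same reason, $Z\cup\{i\}$ is positive exactly when $i\in D_a\setminus Z$. Thus a recorded pool with defective part $Y$ reduces to $Y$ and produces the candidate $Z\cup\Gamma(Z)=D_a$. By Theorem~\ref{thr:walk}, the runs with shape $(r_a,u_a)$ all fail with probability at most $\delta/(2s)$.

Including the hashing step, all complexes are candidates with probability at least $1-\delta$. In this event, a minimal candidate contains a complex that is itself a candidate, so the two are equal. Conversely, a candidate inside $D_a$ contains some $D_b$, which forces $b=a$ and equality. The minimal candidates are therefore exactly the complexes.

\subsection{Correctness of approximate decoding}

We first check that $i_k$ always exists. Inductively, $B\cup\{i_{k-m},\ldots,i_{k-1}\}$ is a positive set of size $u$, so it lies in some $D_b$. Its subset $Z$ has size $u-1$, so $Z$ is negative and $D_b\setminus Z\subseteq\Gamma(Z)$. Only $h+k-1<r$ items have been used, and hence $D_b$ has an unused item. Whichever $i_k$ is chosen, $Z\cup\{i_k\}$ is positive, and the induction continues. In particular:
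\begin{equation}
\label{eqn:window}
\text{any $m$ consecutive items $i_k$ lie, together with $B$, in one complex.}
\end{equation}

Fix $D_a$ and put $\omega=(2r/u)\ln(4s)$. Call an $h$-subset of $D_a$ \emph{local} if every complex $D_b$ containing it has $|D_b\setminus D_a|\le\omega$. The sizes are equal, so $|D_b\setminus D_a|=|D_a\setminus D_b|$. If this number exceeds $\omega$, then $D_b$ contains a random $h$-subset of $D_a$ with probability at most $e^{-\omega h/r}\le1/(4s)$. So at most a quarter of the $h$-subsets are not local.

Let $\cY$ consist of the $u$-subsets of $D_a$ at least half of whose $h$-subsets are local. By Markov's inequality, $\cY$ forms a fraction at least $1/2$. Since $M_a\le s$, Theorem~\ref{thr:walk} applies with $\kappa=2s$. The members of $\cY$ are minimal positive pools, so $\reduce$ returns them. Hence, with probability at least $1/4$, a run leads to a set $Y\subseteq D_a$ and a local $B\subset Y$. All runs fail with probability at most $\delta/(2s)$, and a union bound as before gives total failure probability at most $\delta$.

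Suppose that $Y\subseteq D_a$ and $B$ is local. By~\eqref{eqn:window}, any $m$ consecutive items $i_k$ include at most $\omega$ items outside $D_a$. The $r-u$ items of $U\setminus Y$ are covered by $\lceil(r-u)/m\rceil\le r/m\le3r/u$ such blocks. Therefore
\[
|U\setminus D_a|\le3\omega r/u=6(r/u)^2\ln(4s).
\]

\subsection{Decoding complexity}

In both schemes, a run makes $O(\kappa u^2\ln^2(2d))$ tests and records $O(\kappa)$ pools. Each recorded pool leads to at most $r$ evaluations of $\Gamma$, and thus to $O(rd)$ tests apart from searches. A run and its decoding therefore take $O(\kappa\tau)$ tests. Multiplying by the number of runs, and adding the searches and the final conversion, gives the stated numbers of tests. The approximate scheme lists at most one set per recorded pool.

The time per step is as in Theorem~\ref{thr:items}. To select the minimal candidates, process them in order of size and keep those that contain no candidate already kept, stopping once $s$ have been kept. This completes the proofs of Theorems~\ref{thr:exact} and~\ref{thr:approx}. \qed

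\subsection{Instantiations of decoding complexity}

In Corollary~\ref{cor:sep}, a core of $D_a$ lies in another complex $D_b$ only if it avoids $\Delta$ given items of $D_a\setminus D_b$. For a random core, this has probability
\[
\binom{r-u+1}{\Delta}\Big/\binom{r}{\Delta}\le\left(\frac{r-u+1}{r}\right)^{\Delta}\le\frac1{2s}.
\]
Hence $\gamma_a\ge1/2$ and $\kappa(D)\le2s$, and Theorem~\ref{thr:exact} applies. Corollary~\ref{cor:shapes} follows from Lemma~\ref{lem:load}, with $|\Pi|\le r$ for a common threshold. \qed

\section{Omitted proofs in Section~\ref{sec:lower}}

In each part we draw the instance at random. By averaging, we may then assume that the scheme is deterministic.

Parts (i) and (ii) use the following observation. Let $f_0$ be a fixed assignment of outcomes to pools. Suppose that, for every pool, the true outcome differs from $f_0$ with probability at most $\pi$. Suppose also that every fixed output is correct with probability at most $\pi'$. Consider the at most $t$ pools that the scheme tests when it is answered according to $f_0$. Unless one of them has a different true outcome, the scheme returns a fixed output. Hence
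\begin{equation}
\label{eqn:needle}
t\pi+\pi'\ge2/3.
\end{equation}

\subsection{Load}

Let $D_1=[r]$ and $D_2=S\cup J$, both with threshold $u$. Here $S$ is a random $(u-2)$-subset of $[r]$, and $J$ is a random pair from $\{r+1,r+2,r+3\}$. Since $|D_1\cap D_2|=u-2$, all cores are private. Lemma~\ref{lem:load} then gives $\kappa(D)\le\binom ru+1$.

Let $f_0$ be the outcomes of $D_1$ alone. A pool has a different outcome only if it contains $S$ and has at most $u-1$ items in $[r]$. So we may take $\pi=(u-1)/\binom{r}{u-2}$. The set $D'$ takes three equally likely values, so $\pi'=1/3$. By~\eqref{eqn:needle},
\[
t\ge\frac{\binom r{u-2}}{3(u-1)}=\frac{u\binom ru}{3(r-u+1)(r-u+2)}\ge\frac1{r^2}\binom ru .
\]
This proves part~(i).

\subsection{Privacy and separation}

Let $A=[r+\Delta]$, choose disjoint $\Delta$-subsets $K_1,\ldots,K_s$ of $A$ uniformly at random, and put $D_a=A\setminus K_a$. This instance is $\Delta$-separated. Let $f_0$ call $X$ positive when $|X\cap A|\ge u$.

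The true outcome differs from $f_0$ only if $u\le|X\cap A|\le u+\Delta-1$ and $X$ meets every $K_a$. Such a pool omits at least $r-u+1$ items of $A$. By symmetry, we may regard the $K_a$ as fixed and $X\cap A$ as a random set of its size. Lemma~\ref{lem:na} then bounds the probability by
\[
\left(1-\binom{r-u+1}{\Delta}\Big/\binom{r+\Delta}{\Delta}\right)^s\le e^{-\lambda}.
\]
The instance determines $\bigcup_aK_a$, which takes $\binom{r+\Delta}{s\Delta}\ge3$ equally likely values. So $\pi'=1/3$ is valid for identification, and~\eqref{eqn:needle} gives $t\ge e^\lambda/3$.

For lists, fix a set $U$ of size $r$ and put $G=A\setminus U$. If $|U\setminus D_1|\le\Delta/2$, then $|G|\le3\Delta/2$ and $|G\cap K_1|\ge\Delta/2$. The first inequality implies $|G|/|A|\le3/(2s)<1$. The second then has probability at most $2^\Delta(3/(2s))^{\Delta/2}=(6/s)^{\Delta/2}$. So~\eqref{eqn:needle} holds with $\pi'=k(6/s)^{\Delta/2}$.

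Finally, let $\Delta=1$ and $s\le u$. A core of $D_a$ is private exactly when it contains the $s-1$ singletons $K_b$ with $b\ne a$, which gives the stated $\gamma$. A pool differs from $f_0$ only if it has exactly $u$ items in $A$, including all $s$ singletons. This has probability at most $\binom us/\binom{r+1}{s}=\gamma u/(r+1)\le\gamma$. Hence $t\ge1/(3\gamma)$, which proves part~(ii).

\subsection{Adaptivity}

We shield one complex by its neighbors, as Prabhu and Woodruff~\cite{prabhu} do for nearest-neighbor queries. Take disjoint $\Delta$-sets $A_b^0,A_b^1$ for $b\in[s-1]$, and a further disjoint set $B$ of size $r-(s-1)\Delta$. For $\sigma\in\{0,1\}^{s-1}$, put $E(\sigma)=B\cup\bigcup_bA_b^{\sigma_b}$.

Choose $\sigma$ uniformly. The instance contains $E(\sigma')$ for the $s-1$ vectors $\sigma'$ that differ from $\sigma$ in one position. With probability $1/2$, it also contains $E(\sigma)$. Both versions are $\Delta$-separated and have at most $2r$ defective items.

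A pool $X$ distinguishes the two versions only if it has more items in $E(\sigma)$ than in every $E(\sigma')$. This means that $|X\cap A_b^{\sigma_b}|>|X\cap A_b^{1-\sigma_b}|$ for all $b$, which holds for at most one $\sigma$. So $t$ fixed pools distinguish the versions with probability at most $t2^{1-s}$. The success probability is then at most $1/2+t2^{-s}$, and hence $t\ge2^s/6$. This proves part~(iii) and completes Theorem~\ref{thr:lower}. \qed

\subsection{The sharp limit}

We prove Corollary~\ref{cor:sharp}. The right side of~\eqref{eqn:sep} is $(1+o(1))\Delta^*$, and $s\lceil(1+\varepsilon)\Delta^*\rceil\le r$ for large $s$. Part~(a) thus follows from Corollary~\ref{cor:sep} and Theorem~\ref{thr:lower}(iii).

For $\Delta=\lfloor(1-\varepsilon)\Delta^*\rfloor$, we have $\Delta^2/r\to0$. Therefore
\[
\lambda\ge s\left(\frac{r-u+2-\Delta}{r+1}\right)^{\Delta}
\ge s\left(1-\theta-\frac{\Delta}{r+1}\right)^{\Delta}
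\ge(1-o(1))s^{\varepsilon},
\]
and Theorem~\ref{thr:lower}(ii) gives part~(b).

The first half of part~(c) is Theorem~\ref{thr:approx}. For the second, take $\Delta=\lfloor\Delta^*/2\rfloor$, so that $\Delta^*/5\le\Delta/2$ for large $s$. Both $e^{-\lambda}$ and $(6/s)^{\Delta/2}$ are then smaller than every inverse polynomial in $s$, and the list bound in Theorem~\ref{thr:lower}(ii) applies. \qed

\end{document}
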